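\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Fock}{\mathsf{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

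\begin{document}

\title[Removing Label Noise from Quantum Examples]{Removing Label Noise from Quantum Examples w.r.t.\ Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boolean linear functions are known to be efficiently learnable from noisy quantum examples if the inputs are uniform or follow a weakly biased product distribution. We show that this noise tolerance depends neither on the distribution nor on linearity. We give a polynomial-time quantum algorithm that turns $\cO(m/(1-2\eta)^2)$ quantum examples with label noise of rate $\eta$ into $m$ noiseless quantum examples, up to an arbitrarily small constant total error in trace distance. The algorithm knows neither the function nor the distribution, it needs only an upper bound on $\eta$, and the noise within an example may be arbitrarily correlated. Hence every class that is efficiently learnable without noise is efficiently learnable from noisy quantum examples. In particular, parities with noise can be learned w.r.t.\ every unknown distribution in polynomial time from an optimal $\cO(n/(\varepsilon(1-2\eta)^2))$ quantum examples. A converse conversion shows that the factor $(1-2\eta)^{-2}$ is the right one for every class and every known distribution. Finally, if classical learning parity with noise is hard for quantum computers, then the result for parities fails if the examples are measured one at a time, if all examples share the same noise, or if the noise rate may vary with the input.
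\end{abstract}

\maketitle

\section{Introduction}
Soon after Valiant proposed the PAC model \cite{Valiant}, Angluin and Laird \cite{AL} asked which classes remain learnable if every label is flipped with probability $\eta<\frac12$. Many do, because they can be learned from statistical queries \cite{Kearns}. The standard exception is the class of Boolean linear functions. Without noise it is learned by Gaussian elimination. With noise it gives the learning parity with noise (LPN) problem, for which the best known algorithms take time $2^{\cO(n/\log n)}$ \cite{BKW}, and which is believed to be hard also for quantum computers.

The picture changes if the data are quantum examples in the sense of Bshouty and Jackson \cite{BJ}. W.r.t.\ the uniform distribution, the Bernstein--Vazirani algorithm \cite{BV} finds a linear function despite the noise \cite{CSS,GKZ}. Caro \cite{Caro} asked how far this extends to other distributions. He obtained noise tolerance for product distributions with bias $\cO(1/\sqrt n)$ and for noise that is a sum of single-coordinate terms, and he pointed out that his analysis does not reach the independent noise of \cite{GKZ}.

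These results rest on the Fourier spectrum of a linear function, so they need a distribution with a suitable Fourier transform. In this paper we remove the noise from the data before any learning takes place. Classically this is impossible: if the function is arbitrary and no input occurs twice, nothing indicates which labels are wrong. For quantum examples it turns out to be possible for every function and every distribution, at a cost that is constant per example for fixed $\eta$ and fixed total error.

\subsection{Overview over the Results}
Our main result is Theorem \ref{ThmMain}. From
\[
\cO\left(\frac{m}{\delta^4(1-2\eta)^2}\right)
\]
noisy quantum examples, a polynomial-time algorithm produces a state within trace distance $\delta$ of $m$ noiseless quantum examples. The function and the distribution are arbitrary and unknown. We assume only that the noise is drawn anew for each example and that each label is flipped with marginal probability $\eta$.

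Thus every learner that uses noiseless classical or quantum examples can be made noise tolerant (Corollary \ref{CrlGeneral}). Linear functions become learnable in polynomial time w.r.t.\ all distributions (Corollary \ref{CrlParity}). Under the LPN assumption, this separates noisy quantum from noisy classical examples in the distribution-free model, even if both learners have a quantum computer. Theorem \ref{ThmQary} extends the conversion to labels in $\IZ_q$.

We complement this with lower bounds. Theorem \ref{ThmRate} shows that, for every class and every known distribution, one noiseless quantum example is worth $\Theta((1-2\eta)^{-2})$ noisy ones. Under the LPN assumption, Theorem \ref{ThmSingle} shows that no learner that measures one example at a time can learn noisy linear functions efficiently w.r.t.\ all distributions. This covers every strategy based on Fourier sampling of single examples, including those of \cite{CSS,GKZ,Caro}. Theorem \ref{ThmAssumptions} shows that neither of our two assumptions on the noise can be dropped.

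\subsection{Related Work}
Quantum examples with independently flipped labels were introduced in \cite{BJ}, where DNF formulae are learned from them w.r.t.\ the uniform distribution. Linear functions were treated in \cite{CSS,GKZ,Caro}, the last of these using the biased Fourier transform of \cite{KRS}. Such states were generalized in \cite{CHINS} to ``mixture-of-superpositions'' examples and used for agnostic parity learning with uniform inputs. Quantum statistical queries \cite{AGY} offer another route to noise tolerance, for learners that can be written in that form. We are not aware of an earlier efficient distribution-free learner for noisy parities from such states, nor of a general reduction to noiseless learning.

In the distribution-free model, quantum examples save at most a constant factor in sample complexity \cite{AdW}. Whether they can save a quantum learner superpolynomial time is discussed in \cite{Chen26}, which gives an oracle separation for generative learning. Our separation needs no oracle, but it concerns noisy data.

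In \cite{AdW}, noise is modelled by the pure label state $\sqrt{1-\eta}\ket{f(x)}+\sqrt\eta\ket{f(x)\oplus1}$. This kind of noise can be removed from a single copy by unambiguous state discrimination, a technique applied to linear functions in \cite{CLZ,CT}. By Theorem \ref{ThmSingle}, measuring single copies is not enough for the mixed states considered here.

The closest general technique is purity amplification, which extracts an eigenvector of a mixed state from many copies \cite{CEM,Childs,LTHC,SSW}. For independent noise and a distribution without heavy points, the leading eigenvector of a noisy example is close to a pure noisy example as in \cite{AdW}; this can be read off from equation \eqref{eq:decomp} below. In that case purity amplification followed by a filter would be an alternative route. In general the state we need is not an eigenvector. Oracle distillation \cite{SC} also removes noise, but requires queries on chosen inputs.

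Our construction borrows three ideas. Interfering many copies of an optical state concentrates their mean amplitude in one mode \cite{CH,Andersen}. Unknown states can be superposed if their overlaps with a reference state are known \cite{OGHW}. A counter in a broad superposition is a reusable phase reference \cite{Aberg}. Our contribution is to show that a quantum example contains a noise-free component, itself unknown, that can play the role of the optical vacuum, and to turn this into an efficient algorithm with a linear rate.

\subsection{Structure of the Paper}
Section \ref{SctPrelims} collects the tools, and section \ref{SctProblem} defines the noise model. In section \ref{SctAveraging} we describe and analyse the averaging algorithm. Section \ref{SctUpper} applies it to learning, and section \ref{SctLower} contains the lower bounds. We close with open questions. The elementary circuits are given in Appendix \ref{SctCircuits}.

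\section{Preliminaries}\label{SctPrelims}

\subsection{Basics of Quantum Information and Computation}
The trace distance of two states is $\frac12\norm{\rho-\sigma}_1$. It does not increase under quantum channels. If $\bra\psi\rho\ket\psi\geq1-\gamma$ for a unit vector $\psi$, then $\rho$ is within trace distance $\sqrt\gamma$ of $\proj\psi$. Our circuits use one- and two-qubit gates with efficiently computable entries. Compiling them into a fixed gate set causes an exponentially small error at polynomial cost, and we ignore this error.

\subsection{Basics of Learning Theory}
Let $D$ be a distribution on $\{0,1\}^n$ and let $f:\{0,1\}^n\to\{0,1\}$. The noiseless quantum example is
\[
\ket{\psi_f}=\sum_x\sqrt{D(x)}\,\ket{x,f(x)}.
\]
A hypothesis $h$ is a classical circuit, and its error is $\err_D(h)=\IP_{x\sim D}[h(x)\neq f(x)]$. A learner for a class of functions and a family of distributions outputs, for each $f$ in the class and $D$ in the family, a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. It is \emph{distribution-free} if the family contains all distributions. It is \emph{efficient} if its running time is polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the size of $f$.

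The linear functions are $f^{(a)}(x)=a\cdot x\bmod 2$ for $a\in\{0,1\}^n$. In the problem $\mathrm{LPN}_\eta$, one receives classical samples $(x,f^{(a)}(x)\oplus e)$ with $x$ uniform and $e$ an independent bit of mean $\eta$. An algorithm solves it if, for all large $n$ and every $a$, it outputs $a$ with probability at least $\frac12$. The \emph{LPN assumption} says that no polynomial-time quantum algorithm does so for any constant $\eta\in(0,\frac12)$.

We use Hoeffding's inequality in the following form. A sum of $M$ independent $[0,1]$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2t^2/M}$, and the same holds for the lower tail.

\subsection{Fock Space}
Let $\cH$ be a finite-dimensional Hilbert space. Its Fock space is $\Fock(\cH)=\bigoplus_{k\geq0}\Sym^k(\cH)$, where $\Sym^k(\cH)\subset\cH^{\otimes k}$ is the span of the vectors $w^{\otimes k}$. We call $k$ the number of particles. For $u\in\cH$, the annihilation operator is given by
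\[
a(u)\,w^{\otimes k}=\sqrt k\,\langle u|w\rangle\,w^{\otimes(k-1)}.
\]
For a fixed orthonormal basis $\{\ket x\}$ we write $a_x=a(\ket x)$ and $z_x=\langle x|z\rangle$. The coherent state of $z\in\cH$ is
\[
\ket{\coh(z)}=e^{-\norm z^2/2}\bigoplus_{k\geq0}\frac{z^{\otimes k}}{\sqrt{k!}}.
\]
We need three standard facts, see e.g.\ \cite{Partha}.
\begin{enumerate}
\item[(F1)] There is a unitary $\Fock(\cH_0)\otimes\Fock(\cH_1)\to\Fock(\cH_0\oplus\cH_1)$ that maps $u^{\otimes k}\otimes w^{\otimes l}$ to $\binom{k+l}{l}^{-1/2}$ times the sum of the $\binom{k+l}{l}$ tensor products with $k$ factors $u$ and $l$ factors $w$. It identifies $a(u)\otimes I+I\otimes a(w)$ with $a(u\oplus w)$.
\item[(F2)] For an isometry $V$, the map $\Gamma(V)=\bigoplus_kV^{\otimes k}$ is an isometry of Fock spaces, and $a(u)\Gamma(V)=\Gamma(V)a(V^\dagger u)$.
\item[(F3)] For every $z\in\cH$,
\[
\sum_x(a_x-z_x)^\dagger(a_x-z_x)\geq I-\proj{\coh(z)}.
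\]
\end{enumerate}
For $z=0$, the left-hand side of (F3) is the number of particles and the inequality is clear. The general case follows by conjugating with a displacement operator.

\section{The Learning Problem}\label{SctProblem}

\begin{definition}\label{DefNoise}
A \emph{noise of rate $\eta\in[0,\frac12)$} is a random function $e:\{0,1\}^n\to\{0,1\}$ with $\IP[e(x)=1]=\eta$ for every $x$. The corresponding \emph{noisy quantum example} is
\[
\rho=\IE_e\,\proj{\psi_{f\oplus e}}.
\]
We write $\beta=1-2\eta$. The noise is called \emph{independent} if the values $e(x)$ are independent.
\end{definition}

The learner receives copies of $\rho$, so $e$ is drawn anew for each example. It is also given a number $\beta_0\in(0,\beta]$. It knows nothing else about the law of $e$.

Independent noise is the model of \cite{BJ,GKZ}. A single coin that flips all labels at once is one of the models of \cite{CSS}. The noise $e(x)=\bigoplus_i\xi^i_{x_i}$ of \cite{Caro}, with independent bits $\xi^i_0,\xi^i_1$ of mean $\eta^i<\frac12$, has $\beta=\prod_i(1-2\eta^i)$. This is bounded below by a constant in the regime $\eta^i=\cO(1/n)$ of \cite[Theorem A.3]{Caro}. Definition \ref{DefNoise} also allows any correlations that an adversary who knows $f$ and $D$ may choose.

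Apply a Hadamard gate to the label and write that qubit first. Then $\ket{\psi_g}$ becomes $\frac1{\sqrt2}(\ket{0,d}+\ket{1,d_g})$, where
\[
\ket d=\sum_x\sqrt{D(x)}\ket x,\qquad \ket{d_g}=\sum_x\sqrt{D(x)}(-1)^{g(x)}\ket x.
\]
Since $\IE(-1)^{e(x)}=\beta$ for every $x$, two of the blocks of $\rho$ in this basis are
\begin{equation}\label{eq:blocks}
\bra0\rho\ket0=\tfrac12\proj d,\qquad \bra1\rho\ket0=\tfrac\beta2\ket{d_f}\bra d.
\end{equation}
The correlations of the noise affect only the block $\bra1\rho\ket1$, about which we will assume nothing.

\section{An Averaging Algorithm}\label{SctAveraging}

The average of the \emph{vectors} $d_{f\oplus e}$ is $\beta d_f$, which is noiseless up to its length. Usually an average of state vectors has no physical meaning, since each vector is defined only up to a phase. Here the common component $\ket{0,d}$ fixes the phases. We isolate this property.

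\begin{definition}
A state $\rho$ on $\IC^2\otimes\cH$ is \emph{anchored} at the unit vector $d\in\cH$ with \emph{mean} $v\in\cH$ if $\bra0\rho\ket0=p\proj d$ for some $p>0$ and $\bra1\rho\ket0=\ket v\bra d$. We call the qubit the flag.
\end{definition}

Such a state is supported on $\IC\ket{0,d}\oplus(\ket1\otimes\cH)$, because $\bra{0,u}\rho\ket{0,u}=0$ for $u\perp d$. Measuring the flag gives an exact copy of $d$ with probability $p$. Our plan is to regard $\ket{0,d}$ as the absence of a particle and $\ket{1,u}$ as one particle in the state $u$.

\subsection{Storing Particles}
A \emph{bank} over $\cH$ of capacity $K$ with padding $d$ consists of a counter and $K$ registers with state space $\cH$, called slots. It stores $\xi\in\Sym^k(\cH)$, for $k\leq K$, as
\[
\ket k\otimes\xi\otimes d^{\otimes(K-k)}.
\]
This is an isometric encoding of the part of $\Fock(\cH)$ with at most $K$ particles. The number of slots is fixed, which lets us keep superpositions of different particle numbers although we cannot create or erase copies of $d$.

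An anchored state is a state of a bank of capacity one. On this bank $a_x$ acts as $\ket{0,d}\bra{1,x}$, so
\begin{equation}\label{eq:moments}
\tr(\rho\,a_x)=v_x,\qquad\sum_x\tr(\rho\,a_x^\dagger a_x)=1-p.
\end{equation}

\begin{lemma}\label{LmmCircuits}
Let $\cH$ consist of $b$ qubits and identify $\cH\oplus\cH$ with $\cH\otimes\IC^2$. The following operations have circuits of size $\mathrm{poly}(K,b)$ that do not depend on $d$ and leave no garbage.
\begin{enumerate}[(i)]
\item \emph{Merge:} apply \emph{(F1)} to two banks over $\cH$ of capacity $K$ with padding $d$. The result is a bank over $\cH\otimes\IC^2$ of capacity $2K$ with padding $d\otimes\ket0$.
\item \emph{Split:} given $K$ extra copies of $d$, apply the inverse of \emph{(F1)} to a bank over $\cH\otimes\IC^2$ of capacity $K$ with padding $d\otimes\ket0$. The result is a pair of banks of capacity $K$ with padding $d$.
\item Apply $\Gamma(U)$ to a bank, where $U$ is a unitary with a circuit of size $\mathrm{poly}(b)$.
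\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{SctCircuits}.
\end{proof}

\subsection{The Algorithm and its Analysis}
The procedure is given in Algorithm \ref{AlgAverage}. Steps 1 to 3 produce an approximate coherent state in the direction of $v$. Steps 4 and 5 hand its particles to the output registers.

\begin{algorithm}
\caption{Averaging of anchored states}\label{AlgAverage}
\begin{flushleft}
\textbf{Input}: $N$ copies of a state $\rho$ anchored at $d$ with mean $v\neq0$, where $N$ is a power of two; $N+m$ copies of $d$; parameters $\theta\in[0,\frac\pi2]$ and $\tau\in(0,1)$\\
\textbf{Output}: an approximation of $(\cos\theta\ket{0,d}+\sin\theta\ket{1,w})^{\otimes m}$, where $w=v/\norm v$
\end{flushleft}
\begin{algorithmic}[1]
\State Merge the copies of $\rho$ along a binary tree into one bank of capacity $N$ over $\cH\otimes\IC^N$. We call the factor $\IC^N$ the position.
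\State Add a qubit $\ket0$ to each slot. For each particle, apply Hadamard gates to the position. Then, if the position is $0$, rotate the new qubit to $\sqrt{1-\tau}\ket0+\sqrt\tau\ket1$.
\State Split the bank according to the new qubit. Keep the bank belonging to the value $1$ and discard its position registers.
\State Prepare $m$ output registers in the state $(\cos\theta\ket0+\sin\theta\ket1)\otimes\ket d$.
\State Controlled on the string $s\in\{0,1\}^m$ of output flags and on the counter $k$, do the following. If the Hamming weight $|s|$ exceeds $k$, set a failure qubit. Otherwise, swap the last $|s|$ occupied slots with the copies of $d$ in the outputs with flag $1$, and decrease the counter by $|s|$.
\State Return the $m$ output registers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{LmmCoherent}
After step 3, the remaining bank stores a state $\sigma$ on $\Fock(\cH)$ with
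\[
\bra{\coh(z)}\sigma\ket{\coh(z)}\geq1-\tau,\qquad\text{where }z=\sqrt{\tau N}\,v.
\]
\end{lemma}
\begin{proof}
Step 2 applies $\Gamma(V)$ for an isometry $V:\cH\otimes\IC^N\to\cH\otimes\IC^N\otimes\IC^2$ with
\[
V^\dagger\ket{x,0,1}=\sqrt{\frac\tau N}\sum_{j=0}^{N-1}\ket{x,j},\qquad V^\dagger\ket{x,j,1}=0\quad\text{for }j\neq0.
\]
Hence all particles in the kept bank have position $0$. So does the padding, and discarding the position registers has no effect on the stored state.

Let $W$ be the isometry of steps 1 to 3 before the other bank is discarded. Let $A_x$ be the annihilation operators of the kept bank and $a_{j,x}$ those of the $j$-th input. By (F1) and (F2),
\[
(A_x-z_x)\,W=W\sqrt{\frac\tau N}\sum_{j}(a_{j,x}-v_x).
\]
The input is the product state $\rho^{\otimes N}$, and each $a_{j,x}-v_x$ has expectation zero by \eqref{eq:moments}. Therefore all cross terms between different inputs vanish, and
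\begin{align*}
\sum_x\tr\big(\sigma(A_x-z_x)^\dagger(A_x-z_x)\big)
&=\tau\sum_x\tr\big(\rho\,(a_x-v_x)^\dagger(a_x-v_x)\big)\\
&=\tau\,(1-p-\norm v^2)\leq\tau.
\end{align*}
The claim follows from (F3).
\end{proof}

The number $\norm z^2$ of useful particles grows linearly in $N$, whereas the error stays below $\tau$. This is the reason for the linear rate.

\begin{lemma}\label{LmmReadout}
Steps 4 to 6 implement the restriction, to at most $N$ particles, of a channel $\Lambda$ defined on all of $\Fock(\cH)$. Let $w$ be a unit vector, $\nu>0$, $\lambda=m\sin^2\theta$ and $\ket\Theta=(\cos\theta\ket{0,d}+\sin\theta\ket{1,w})^{\otimes m}$. Then
\[
\bra\Theta\,\Lambda\big(\proj{\coh(\sqrt\nu\,w)}\big)\ket\Theta\geq1-\frac{3\lambda+4}{\nu}.
\]
\end{lemma}
\begin{proof}
We have $\Sym^k(\cH)\subset\Sym^{k-l}(\cH)\otimes\cH^{\otimes l}$, and the emptied slots receive copies of $d$. So step 5 leaves a valid bank. Its action on the stored vector does not depend on the capacity. The old counter value is determined by the new one, the flags and the failure qubit. Hence the same rule defines an isometry on all of $\Fock(\cH)$. Tracing out the bank and the failure qubit gives $\Lambda$.

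Let $Y$ be Poisson distributed with mean $\nu$, and put $r(k)=\sqrt{\IP[Y=k]}$ for $k\in\IZ$. Then $\ket{\coh(\sqrt\nu w)}=\bigoplus_kr(k)w^{\otimes k}$. Let $c_s=\cos^{m-|s|}\theta\,\sin^{|s|}\theta$. If we project the outputs onto $\Theta$ and the failure qubit onto $0$, the bank is left with the vector
\[
\sum_sc_s^2\bigoplus_{k\geq|s|}r(k)\,w^{\otimes(k-|s|)}=\bigoplus_{j\geq0}\IE[r(j+L)]\,w^{\otimes j},
\]
where $L\sim\mathrm{Bin}(m,\sin^2\theta)$ is independent of $Y$. So the quantity in the lemma is at least $\sum_{j\geq0}(\IE\,r(j+L))^2$.

Write $r_l=r(\cdot+l)$, a unit vector in $\ell^2(\IZ)$. Since $r(k-1)=r(k)\sqrt{k/\nu}$ for $k\geq0$,
\[
\norm{r_{-1}-r_0}^2=\IE\big(\sqrt{Y/\nu}-1\big)^2\leq\IE(Y/\nu-1)^2=\frac1\nu.
\]
By the triangle inequality, $\norm{r_l-r_{l'}}^2\leq(l-l')^2/\nu$. With an independent copy $L'$ of $L$ we obtain
\[
\sum_{j\in\IZ}(\IE\,r(j+L))^2=1-\frac12\IE\norm{r_L-r_{L'}}^2\geq1-\frac{\mathrm{Var}(L)}\nu\geq1-\frac\lambda\nu.
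\]
By Jensen's inequality, the terms with $j<0$ contribute at most
\[
\IP[Y<L]\leq\IP[Y\leq\nu/2]+\IP[L>\nu/2]\leq\frac4\nu+\frac{2\lambda}\nu,
\]
where the last step uses the inequalities of Chebyshev and Markov. Subtracting gives the claim.
\end{proof}

\begin{theorem}\label{ThmAverage}
Let $\delta\in(0,1)$, $\tau=\delta^2/4$ and
\[
N\geq\frac{64\,(1+m\sin^2\theta)}{\delta^4\norm v^2}.
\]
Then the output of Algorithm \ref{AlgAverage} is within trace distance $\delta$ of the state $(\cos\theta\ket{0,d}+\sin\theta\ket{1,w})^{\otimes m}$, where $w=v/\norm v$. The running time is polynomial in $N$, $m$ and $\log\dim\cH$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{LmmCoherent}, and Lemma \ref{LmmReadout} with $\nu=\tau N\norm v^2\geq16(1+\lambda)/\delta^2$. As $\Lambda$ does not increase the trace distance, the total error is at most
\[
\sqrt\tau+\sqrt{\frac{3\lambda+4}{\nu}}\leq\frac\delta2+\frac\delta2.
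\]
Steps 1 to 3 are efficient by Lemma \ref{LmmCircuits}. Step 5 consists of reversible arithmetic and controlled swaps.
\end{proof}

Note that the circuit does not depend on $\norm v$. A lower bound on $\norm v$ is needed only to choose $N$.

\section{Sample and Time Complexity Upper Bounds}\label{SctUpper}

\subsection{Arbitrary Functions}
We now apply the averaging algorithm to noisy examples, as described in Algorithm \ref{AlgDenoise}.

\begin{algorithm}
\caption{Noise removal}\label{AlgDenoise}
\begin{flushleft}
\textbf{Input}: $5N+4m$ noisy quantum examples, where $N$ is the least power of two with $N\geq2^{12}(1+\frac m2)/(\delta^4\beta_0^2)$\\
\textbf{Output}: a state within trace distance $\delta$ of $\ket{\psi_f}^{\otimes m}$
\end{flushleft}
\begin{algorithmic}[1]
\State Apply a Hadamard gate to every label and regard that qubit as the flag.
\State Measure the flags of $4(N+m)$ examples. If fewer than $N+m$ outcomes are $0$, output a fixed state. Otherwise keep $N+m$ of the resulting copies of $d$.
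\State Run Algorithm \ref{AlgAverage} on the other $N$ examples with $\theta=\frac\pi4$ and $\tau=\delta^2/16$.
\State Apply a Hadamard gate to each output flag.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmMain}
Let $m\geq1$ and $\delta\in(0,1)$. Let $D$ be any distribution on $\{0,1\}^n$, let $f$ be any Boolean function, and consider any noise of rate $\eta$ with $1-2\eta\geq\beta_0>0$. Algorithm \ref{AlgDenoise} uses
\[
\cO\left(\frac m{\delta^4\beta_0^2}\right)
\]
noisy quantum examples, runs in time $\mathrm{poly}(n,m,1/\delta,1/\beta_0)$, and outputs a state within trace distance $\delta$ of $\ket{\psi_f}^{\otimes m}$. Its circuit depends only on $n$, $m$, $\delta$ and $\beta_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:blocks}, after step 1 each example is anchored at $d$, with $p=\frac12$ and mean $v=\frac\beta2d_f$. By Hoeffding's inequality, step 2 fails with probability at most $e^{-(N+m)/2}\leq\delta/2$. We have $\norm v\geq\beta_0/2$ and $v/\norm v=d_f$. So Theorem \ref{ThmAverage}, with $\delta/2$ in place of $\delta$, shows that step 3 yields $m$ copies of $\frac1{\sqrt2}(\ket{0,d}+\ket{1,d_f})$ up to total trace distance $\delta/2$. Step 4 maps each of them to $\ket{\psi_f}$.
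\end{proof}

\begin{corollary}\label{CrlGeneral}
Suppose that a class is efficiently learnable w.r.t.\ a family of distributions from noiseless classical or quantum examples. Then it is efficiently learnable w.r.t.\ the same family from noisy quantum examples, with a running time that is also polynomial in $1/\beta_0$.
\end{corollary}
\begin{proof}
Let the given learner use at most $m$ examples to reach confidence $1-\delta/2$. Run it on the output of Algorithm \ref{AlgDenoise} with error $\delta/2$, measuring the examples first if it expects classical ones. Its failure probability grows by at most $\delta/2$.
\end{proof}

\subsection{Linear Functions}

\begin{corollary}\label{CrlParity}
For any noise of rate $\eta$ with $1-2\eta\geq\beta_0$, each of the following can be done in polynomial time with success probability at least $\frac9{10}$.
\begin{enumerate}[(i)]
\item W.r.t.\ an arbitrary unknown distribution, find a linear function of error at most $\varepsilon$ from $\cO\big(n/(\varepsilon\beta_0^2)\big)$ noisy quantum examples of $f^{(a)}$.
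\item W.r.t.\ a known product distribution in which each bit takes each value with probability at least $c/2$, find $a$ exactly from $\cO\big(\ln(2n)/(c\beta_0^2)\big)$ noisy quantum examples.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Theorem \ref{ThmMain} with $\delta=\frac1{20}$. For (i), produce and measure $m=\lceil(n+3)/\varepsilon\rceil$ examples, and find a consistent linear function by Gaussian elimination. For noiseless examples, some linear function of error above $\varepsilon$ is consistent with probability at most $2^ne^{-\varepsilon m}<\frac1{20}$. For (ii), use \cite[Theorem 5.1]{Caro}. It states that $\cO(\ln(2n)/c)$ noiseless quantum examples suffice for biased Fourier sampling to find $a$ with probability $\frac{19}{20}$.
\end{proof}

Part (ii) covers the independent noise left open in \cite{Caro}, for every bias short of full bias. The proof of (i) also applies to polynomials of any fixed degree over $\mathbb F_2$, with the number of monomials in place of $n$.

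\begin{remark}
Under the LPN assumption, no efficient quantum learner achieves (i) from noisy classical examples (see Lemma \ref{LmmOccam}). So in distribution-free learning with noise, quantum examples give a superpolynomial advantage in time.
\end{remark}

\subsection{Larger Alphabets}
Now let $f$ take values in $\IZ_q$, and let the examples be $\IE_e\proj{\psi_{f+e}}$. We assume that every $e(x)$ has the same known law $\chi$ on $\IZ_q$ and again allow arbitrary correlations. Put $\hat\chi(t)=\sum_y\chi(y)e^{2\pi ity/q}$.

\begin{theorem}\label{ThmQary}
If $|\hat\chi(t)|\geq\gamma>0$ for all $t$, then a state within trace distance $\delta$ of $\ket{\psi_f}^{\otimes m}$ can be prepared from such examples in time $\mathrm{poly}(n,m,q,1/\gamma,1/\delta)$, for arbitrary unknown $f$ and $D$.
\end{theorem}
\begin{proof}
Let $u$ be the uniform superposition of the labels and $P=I\otimes(I-\proj u)$. For every $g$ we have $\psi_g=q^{-1/2}d\otimes u+P\psi_g$. Attach a flag by the isometry $\ket0\otimes(I-P)+\ket1\otimes P$. The example becomes anchored at $d\otimes u$ with $p=1/q$ and mean $v=q^{-1/2}P\Phi$, where
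\[
\Phi=\IE_e\,\psi_{f+e}=(I\otimes C)\psi_f
\]
and $C$ is convolution with $\chi$. Here $\norm\Phi=\norm\chi_2\leq1$ and
\[
q\norm{P\Phi}^2=q\norm\chi_2^2-1=\sum_{t\neq0}|\hat\chi(t)|^2\geq\gamma^2,
\]
so $\norm v\geq\gamma/q$. Apply Theorem \ref{ThmAverage} with $\tan^2\theta=q\norm\chi_2^2-1$ and uncompute the flags. Up to total error $\delta/2$, this yields any desired polynomial number of copies of $\Phi/\norm\Phi$.

The operator $\gamma C^{-1}$ is a contraction on the label register, so it can be applied as one outcome of a measurement. This outcome has probability $\gamma^2/\norm\Phi^2\geq\gamma^2$ and leaves $\psi_f$. By Hoeffding's inequality, polynomially many trials give enough copies of $d\otimes u$ and at least $m$ successes, except with probability $\delta/2$.
\end{proof}

For example, let $q$ be prime and let $\chi$ be uniform on $\{-B,\ldots,B\}$ with $2B+1<q$. For $t\neq0$,
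\[
|\hat\chi(t)|=\frac{|\sin(\pi(2B+1)t/q)|}{(2B+1)|\sin(\pi t/q)|}\geq\frac2{q^2}.
\]
So for polynomial $q$, linear functions over $\mathbb F_q$ with these errors are efficiently learnable from quantum examples w.r.t.\ every distribution. The theorem gives no polynomial bound for wide Gaussian errors, for which $\gamma$ is superpolynomially small.

\section{Sample and Time Complexity Lower Bounds}\label{SctLower}

\subsection{Optimality of the Rate}
For independent noise, the remaining block of the noisy example is
\[
\bra1\rho\ket1=\frac{\beta^2}2\proj{d_f}+\frac{1-\beta^2}2\sum_xD(x)\proj x.
\]
Together with \eqref{eq:blocks} this gives
\begin{equation}\label{eq:decomp}
\rho=\frac{1+\beta^2}2\proj{\varphi_f}+\frac{1-\beta^2}2\sum_xD(x)\proj{1,x},
\end{equation}
where $\ket{\varphi_f}=(\ket{0,d}+\beta\ket{1,d_f})/\sqrt{1+\beta^2}$.

Fix a known distribution, a class of functions, and for each function a set of acceptable outputs. This covers exact learning, PAC learning and property testing. Let $m_\eta(\gamma)$ be the least number of quantum examples with independent noise of rate $\eta$ from which some algorithm gives an acceptable output with probability at least $1-\gamma$, for every function in the class.

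\begin{theorem}\label{ThmRate}
There is an absolute constant $C$ such that for every such task and all $\gamma,\delta>0$ with $\gamma+\delta<1$,
\[
m_\eta(\gamma+\delta)\leq\frac C{\delta^4}\cdot\frac{m_0(\gamma)}{\beta^2}
\qquad\text{and}\qquad
m_0(\gamma+\delta)\leq\frac C{\delta^4}\big(1+\beta^2m_\eta(\gamma)\big).
\]
\end{theorem}
\begin{proof}
The first inequality follows from Theorem \ref{ThmMain}. For the second, note that a noiseless example is anchored at $d$ with mean $d_f/2$. Copies of $d$ cost no examples, since $D$ is known. Apply Theorem \ref{ThmAverage} with $m=m_\eta(\gamma)$ and $\tan\theta=\beta$. As $\sin^2\theta\leq\beta^2$, it turns $\cO((1+\beta^2m)/\delta^4)$ noiseless examples into $\varphi_f^{\otimes m}$, up to error $\delta$. Replace each copy independently, with probability $\frac{1-\beta^2}2$, by $\ket{1,x}$ with $x\sim D$. By \eqref{eq:decomp} the result is within trace distance $\delta$ of $\rho^{\otimes m}$, and we run the algorithm for noisy examples on it.
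\end{proof}

\begin{remark}
The bound in Corollary \ref{CrlParity}(i) is optimal even among inefficient learners. It is shown in \cite{AdW} that, for large $n$ and small $\varepsilon$, distribution-free learning of a class of VC dimension $n$ needs $\Omega(n/(\varepsilon(1-2\eta')^2))$ examples with the pure label state $\sqrt{1-\eta'}\ket{f(x)}+\sqrt{\eta'}\ket{f(x)\oplus1}$. Up to the Hadamard gate, $\varphi_f$ is such an example with $1-2\eta'=2\beta/(1+\beta^2)\leq2\beta$. One copy of $\varphi_f$ gives one copy of $\rho$ without knowledge of $D$: with probability $\frac{1-\beta^2}2$, measure $x$ and reset the flag to $1$. Hence linear functions need $\Omega(n/(\varepsilon\beta^2))$ noisy examples.
\end{remark}

\subsection{Learners that Measure One Example at a Time}
In the rest of this section, a \emph{parity learner} is a polynomial-time distribution-free quantum learner for linear functions with error $\frac1{10}$ and success probability $\frac23$. We let $T\geq n$ be a polynomial bound on its running time and output length, and we may assume that it uses exactly $T$ examples. Call a hypothesis \emph{good} if its error w.r.t.\ the uniform distribution is at most $\frac15$.

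\begin{lemma}\label{LmmOccam}
Fix $a$. Let $x_1,\ldots,x_M$ be independent random strings whose laws average to the uniform distribution. Except with probability $2^{T+1}e^{-M/50}$, every hypothesis of length at most $T$ that disagrees with $f^{(a)}$ on at most $M/10$ of the $x_j$ is good. From a good hypothesis, $a$ can be found in polynomial time with probability at least $1-2^{-n}$.
\end{lemma}
\begin{proof}
The first claim is Hoeffding's inequality with a union bound over the hypotheses. For the second, let $x^{(i)}$ be $x$ with the $i$-th bit flipped. For uniform $x$, we have $h(x)\oplus h(x^{(i)})=a_i$ with probability at least $\frac35$. Take a majority vote over $\cO(n)$ trials for each $i$.
\end{proof}

A \emph{single-copy} learner measures its examples one after another and keeps only classical information in between. The measurements are otherwise arbitrary and may be chosen adaptively.

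\begin{theorem}\label{ThmSingle}
Let $\eta\in(0,\frac12)$. If there is a single-copy parity learner for quantum examples with independent noise of rate $\eta$, then $\mathrm{LPN}_\eta$ can be solved in quantum polynomial time.
\end{theorem}

We show that such a learner cannot tell quantum examples on a sparse random set from classical examples. The first step is in the spirit of results on random subset states \cite{GB,JMW}, and the second uses a one-sided comparison as in \cite{CCHL}.

\begin{proof}
Fix $a$. Let $M=2^{\lfloor n/3\rfloor}$ and $R=2^n/M\geq M^2$, and let $n$ be so large that $2T\leq\sqrt M$. For each prefix $j$ of length $\lfloor n/3\rfloor$, let $x_j=(j,r_j)$ with an independent uniform suffix $r_j$. Let $S$ be the set of these $M$ strings. With $y_j$ denoting the noisy label of $x_j$, put
\[
u_j=\IE_{y_j}\ket{x_j,y_j},\qquad\sigma_j=\IE_{y_j}\proj{x_j,y_j},\qquad\sigma_S=\frac1M\sum_j\sigma_j.
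\]
For $\omega\in\IC^M$ define
\[
\Phi_\omega=\frac1{\sqrt M}\sum_j\omega_ju_j,\qquad\Delta=\frac1M\sum_j\big(\sigma_j-\proj{u_j}\big)\geq0,
\]
and $\rho_\omega=\proj{\Phi_\omega}+\Delta$. For the all-ones vector, $\rho_{\mathbf1}$ is the noisy quantum example w.r.t.\ the uniform distribution on $S$. The corresponding classical example is $\sigma_S$.

\emph{Step 1: Random phases are not noticed.} We claim that, for independent uniform phases $\omega_j$,
\begin{equation}\label{eq:phases}
\norm{\IE_S\,\rho_{\mathbf1}^{\otimes T}-\IE_{S,\omega}\,\rho_\omega^{\otimes T}}_1\leq\frac{19T^3}{\sqrt M}.
\end{equation}
We randomize one phase at a time. Fix all variables other than $r_j$ and $\omega_j$, and let $t=M^{-1/2}$. Then
\[
\rho_\omega=A+t\big(\omega_j\ket{u_j}\bra{\Phi'}+\overline{\omega_j}\ket{\Phi'}\bra{u_j}\big)+t^2\sigma_j,
\]
where $A$ and $\Phi'$ are fixed, $\norm A_1\leq1$ and $\norm{\Phi'}\leq1$. Expand the $T$-th tensor power and sort the terms by the displayed powers of $t$. Comparing with $(1+t)^{2T}$, the terms of order at least three have total trace norm at most $\sum_{k\geq3}(2Tt)^k/k!\leq8T^3t^3$.

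A term of order $k\in\{1,2\}$ that depends on $\omega_j$ consists of $k$ factors $t\omega_j\ket{u_j}\bra{\Phi'}$ and otherwise of factors $A$, or is the adjoint of such a term. It averages to zero if $\omega_j$ is a uniform phase. If $\omega_j=1$, its average over $r_j$ has trace norm at most $t^k\lVert\IE_{r_j}u_j^{\otimes k}\rVert\leq t^kR^{-1/2}$, because different values of $r_j$ give orthogonal vectors. These terms contribute at most $(2Tt+T^2t^2)R^{-1/2}\leq3Tt^3$. Hence randomizing $\omega_j$ changes the average by at most $2\cdot8T^3t^3+3Tt^3\leq19T^3t^3$. Summing over $j$ proves \eqref{eq:phases}.

\emph{Step 2: With random phases the examples look classical.} Fix $S$. After refining each of its measurements to rank one, the learner performs a POVM whose elements have the form $\proj b$ with $b=b_1\otimes\cdots\otimes b_T$. With the linear forms $\ell_i(\omega)=\langle b_i|\Phi_\omega\rangle$,
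\[
\bra b\rho_\omega^{\otimes T}\ket b=\sum_{J\subseteq\{1,\ldots,T\}}\Big|\prod_{i\in J}\ell_i(\omega)\Big|^2\prod_{i\notin J}\bra{b_i}\Delta\ket{b_i}.
\]
Let $P(b)$ be the mean of this expression for uniform phases, and $Q(b)$ its mean for independent standard complex Gaussians $\omega_j$. For a polynomial $\sum_\alpha c_\alpha\omega^\alpha$, the mean of the squared modulus is $\sum_\alpha|c_\alpha|^2$ in the first case and $\sum_\alpha\alpha!\,|c_\alpha|^2$ in the second. So $Q(b)\geq P(b)$.

By Wick's formula, the Gaussian mean of $|\prod_{i\in J}\ell_i|^2$ is the permanent of the positive semidefinite matrix $(\IE\,\ell_i\overline{\ell_{i'}})_{i,i'\in J}$. By Marcus' inequality \cite{Marcus}, the permanent of such a matrix is at least the product of its diagonal entries. Since $\IE|\ell_i|^2+\bra{b_i}\Delta\ket{b_i}=\bra{b_i}\sigma_S\ket{b_i}$, we get
\[
Q(b)\geq P'(b):=\bra b\sigma_S^{\otimes T}\ket b.
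\]
Let $\kappa=\norm{u_j}^2\leq1$, which does not depend on $j$, and let $Z=\norm\omega^2/M$ for Gaussian $\omega$. By convexity and $\IE Z^T\geq1$,
\[
\sum_bQ(b)=\IE(\kappa Z+1-\kappa)^T\leq\IE Z^T=\prod_{i=0}^{T-1}\Big(1+\frac iM\Big)\leq e^{T^2/M}.
\]
The total variation distance of the probability distributions $P$ and $P'$ equals $\sum_b\max\{P(b),P'(b)\}-1$, so it is at most $e^{T^2/M}-1$.

\emph{Step 3: The reduction.} The state $\IE_S\,\sigma_S^{\otimes T}$ can be coupled with $T$ samples of $\mathrm{LPN}_\eta$ so that they agree unless a prefix occurs twice, which has probability at most $T^2/M$. By steps 1 and 2, the output of the learner on $\mathrm{LPN}_\eta$ samples is therefore within total variation distance $o(1)$ of its output on $\rho_{\mathbf1}^{\otimes T}$ for random $S$. By Lemma \ref{LmmOccam}, the latter is good with probability at least $\frac23-o(1)$. So we run the learner on classical samples and recover $a$ from its hypothesis.
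\end{proof}

Together with Corollary \ref{CrlParity}, and under the LPN assumption, this is a superpolynomial separation in time between joint and single-copy measurements for PAC learning.

\subsection{The Assumptions on the Noise}

\begin{theorem}\label{ThmAssumptions}
\leavevmode
\begin{enumerate}[(i)]
\item Suppose there is a parity learner that receives copies of $\ket{\psi_{f\oplus e}}$, where an independent noise $e$ of rate $\eta$ is drawn only once. Then $\mathrm{LPN}_\eta$ can be solved in quantum polynomial time.
\item Let $0\leq\eta_1<\eta_2<\frac12$ and $\beta_i=1-2\eta_i$. Suppose there is a parity learner for independent noise that is drawn anew for each example, but has an unknown rate $\eta(x)\in\{\eta_1,\eta_2\}$ at each $x$. Then $\mathrm{LPN}_{\eta^*}$ can be solved in quantum polynomial time, where $\eta^*\in(0,\frac12)$ is given by
\[
1-2\eta^*=\frac{2\sqrt{\beta_1\beta_2}}{\beta_1+\beta_2}.
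\]
\end{enumerate}
\end{theorem}
\begin{proof}
Draw $M=10^4T^6$ samples $(x_j,y_j)$ of the LPN problem in question. With probability $1-o(1)$, the $x_j$ are distinct and the conclusion of Lemma \ref{LmmOccam} holds. Fix such $x_j$ and let $D$ be uniform on them. For any given list of labels, the quantum example w.r.t.\ $D$ can be prepared in polynomial time.

For (i), the state $M^{-1/2}\sum_j\ket{x_j,y_j}$ is distributed exactly as the learner expects. So it outputs a good hypothesis with probability at least $\frac23$.

For (ii) we use Lindeberg's replacement method. For $\phi\in[-1,1]^M$, let $\rho(\phi)=\IE_g\proj{\psi_g}$, where the labels $g(x_j)$ are independent and $\IE(-1)^{g(x_j)}=\phi_j$. Let $G(\phi)$ be the probability that the learner outputs a good hypothesis on $\rho(\phi)^{\otimes T}$. The state $\rho(\phi)$ is affine in each $\phi_j$. Two examples that differ in one label have inner product $1-1/M$, so $\norm{\partial_j\rho}_1\leq\sqrt{2/M}$. It follows that $|\partial_j^3G|\leq(T\sqrt{2/M})^3$.

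Let $B_j$ be independent, equal to $\beta_1$ with probability $\beta_2/(\beta_1+\beta_2)$ and to $\beta_2$ otherwise. Put $s=\sqrt{\beta_1\beta_2}$ and
\[
\phi_j=(-1)^{f^{(a)}(x_j)}B_j,\qquad\phi_j'=s\,(-1)^{y_j}.
\]
Every value of $\phi$ describes a valid input for the learner, so $\IE\,G(\phi)\geq\frac23$. Both $\phi_j$ and $\phi'_j$ have mean $(-1)^{f^{(a)}(x_j)}\,2\beta_1\beta_2/(\beta_1+\beta_2)$ and second moment $\beta_1\beta_2$. By Taylor expansion at $0$, replacing $\phi_j$ with $\phi'_j$ changes the mean of $G$ by at most $\frac13(T\sqrt{2/M})^3\leq T^3M^{-3/2}$. Replacing all coordinates in turn gives
\[
\IE\,G(\phi')\geq\frac23-\frac{T^3}{\sqrt M}=\frac23-\frac1{100}.
\]
We can prepare $\rho(\phi')$ by flipping each $y_j$ with probability $\frac{1-s}2$, anew for every copy.

In both cases Lemma \ref{LmmOccam} then yields $a$ with probability above $\frac12$.
\end{proof}

\section{Conclusion and Outlook}
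Fresh label noise of a fixed marginal rate is no obstacle to efficient learning from quantum examples. It can be removed in polynomial time for every function and every distribution, and its price in examples is a factor $\Theta((1-2\eta)^{-2})$. For linear functions this extends the known noise tolerance from nearly uniform inputs to all distributions. Under the LPN assumption, the extension requires joint processing of the examples. Several questions remain open:
\begin{itemize}
\item What is the optimal dependence on $\delta$ in Theorem \ref{ThmMain}?
\item Algorithm \ref{AlgDenoise} holds all examples at the same time. How little quantum memory suffices at the optimal rate?
\item Are linear functions over $\mathbb F_q$ with wide Gaussian errors efficiently learnable from quantum examples w.r.t.\ every distribution?
\item For which distributions can linear functions be learned efficiently if all examples share the same noise?
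\end{itemize}

\begin{thebibliography}{99}

\bibitem{Aberg} J.~\AA berg. Catalytic coherence. \emph{Physical Review Letters}, 113:150402, 2014.

\bibitem{Andersen} U.~L. Andersen, R.~Filip, J.~Fiur\'a\v sek, V.~Josse, and G.~Leuchs. Experimental purification of coherent states. \emph{Physical Review A}, 72:060301, 2005.

\bibitem{AL} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2:343--370, 1988.

\bibitem{AGY} S.~Arunachalam, A.~B. Grilo, and H.~Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

\bibitem{AdW} S.~Arunachalam and R.~de~Wolf. Optimal quantum sample complexity of learning algorithms. \emph{Journal of Machine Learning Research}, 19(71):1--36, 2018.

\bibitem{BV} E.~Bernstein and U.~Vazirani. Quantum complexity theory. In \emph{Proceedings of STOC}, pages 11--20, 1993.

\bibitem{BKW} A.~Blum, A.~Kalai, and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM}, 50(4):506--519, 2003.

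\bibitem{BJ} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM Journal on Computing}, 28(3):1136--1153, 1998.

\bibitem{Caro} M.~C. Caro. Quantum learning Boolean linear functions w.r.t.\ product distributions. arXiv:1902.08753, 2019.

\bibitem{CHINS} M.~C. Caro, M.~Hinsche, M.~Ioannou, A.~Nietner, and R.~Sweke. Classical verification of quantum learning. arXiv:2306.04843, 2023.

\bibitem{CT} A.~Chailloux and J.-P. Tillich. The quantum decoding problem. In \emph{Proceedings of TQC}, 2024.

\bibitem{Chen26} K.~Chen. A quantum/classical example oracle separation for making things up. arXiv:2608.11648, 2026.

\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li. Exponential separations between learning with and without quantum memory. In \emph{Proceedings of FOCS}, 2021.

\bibitem{CLZ} Y.~Chen, Q.~Liu, and M.~Zhandry. Quantum algorithms for variants of average-case lattice problems via filtering. In \emph{Proceedings of EUROCRYPT}, 2022.

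\bibitem{Childs} A.~M. Childs, H.~Fu, D.~Leung, Z.~Li, M.~Ozols, and V.~Vyas. Streaming quantum state purification. \emph{Quantum}, 9:1603, 2025.

\bibitem{CEM} J.~I. Cirac, A.~K. Ekert, and C.~Macchiavello. Optimal purification of single qubits. \emph{Physical Review Letters}, 82:4344, 1999.

\bibitem{CSS} A.~W. Cross, G.~Smith, and J.~A. Smolin. Quantum learning robust against noise. \emph{Physical Review A}, 92:012327, 2015.

\bibitem{CH} C.~D. Cushen and R.~L. Hudson. A quantum-mechanical central limit theorem. \emph{Journal of Applied Probability}, 8(3):454--469, 1971.

\bibitem{GB} T.~Giurgica-Tiron and A.~Bouland. Pseudorandomness from subset states. arXiv:2312.09206, 2023.

\bibitem{GKZ} A.~B. Grilo, I.~Kerenidis, and T.~Zijlstra. Learning with errors is easy with quantum samples. arXiv:1702.08255, 2017.

\bibitem{JMW} F.~G. Jeronimo, N.~Magrafta, and P.~Wu. Pseudorandom and pseudoentangled states from subset states. arXiv:2312.15285, 2023.

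\bibitem{KRS} V.~Kanade, A.~Rocchetto, and S.~Severini. Learning DNFs under product distributions via $\mu$-biased quantum Fourier sampling. \emph{Quantum Information \& Computation}, 19(15\&16):1261--1278, 2019.

\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem{LTHC} Z.~Li, E.~Theil, A.~W. Harrow, and I.~Chuang. Quantum purity amplification for arbitrary eigenstates and multiple outputs. arXiv:2605.21570, 2026.

\bibitem{Marcus} M.~Marcus. The permanent analogue of the Hadamard determinant theorem. \emph{Bulletin of the American Mathematical Society}, 69:494--496, 1963.

\bibitem{OGHW} M.~Oszmaniec, A.~Grudka, M.~Horodecki, and A.~W\'ojcik. Creating a superposition of unknown quantum states. \emph{Physical Review Letters}, 116:110403, 2016.

\bibitem{Partha} K.~R. Parthasarathy. \emph{An Introduction to Quantum Stochastic Calculus}. Birkh\"auser, 1992.

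\bibitem{SSW} T.~Scharnhorst, J.~Spilecki, and J.~Wright. Nonasymptotic bounds for quantum purity amplification. arXiv:2605.27262, 2026.

\bibitem{SC} R.~Shen and S.~Choi. Oracle distillation. arXiv:2609.31596, 2026.

\bibitem{Valiant} L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11):1134--1142, 1984.

\end{thebibliography}

\appendix
\section{Proofs}\label{SctCircuits}

\begin{proof}[Proof of Lemma \ref{LmmCircuits}]
(i) Let the two counters hold $k$ and $l$. Controlled on them, prepare $2K$ new qubits in the state
\[
\binom{k+l}{l}^{-1/2}\sum_{s\in\{0,1\}^{k+l},\,|s|=l}\ket{s\,0^{2K-k-l}}.
\]
This is done one qubit at a time. If $r$ ones remain to be placed in $t$ positions, the next qubit is rotated to $\sqrt{1-r/t}\ket0+\sqrt{r/t}\ket1$. The numbers $r$ and $t$ are computed from the counters and the earlier qubits, and are uncomputed after the rotation.

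Next, controlled on $(k,l,s)$, permute the $2K$ slots. For $i\leq k+l$, place $i$ receives the next unused occupied slot of the first bank if $s_i=0$, and of the second bank if $s_i=1$. The padding slots fill the remaining places. This permutation is a product of at most $2K$ transpositions that can be computed from $(k,l,s)$. Each is computed, applied by controlled swaps, and uncomputed.

Now attach the $i$-th new qubit to the $i$-th slot. Add the second counter to the first, and then subtract $|s|$ from the second, which resets it to zero. If the banks stored $u^{\otimes k}$ and $w^{\otimes l}$, the result is the counter $\ket{k+l}$, followed by the vector described in (F1) and by $2K-k-l$ copies of $d\otimes\ket0$. Such inputs span all stored states, so the claim follows by linearity.

(ii) Append $K$ slots in the state $d\otimes\ket0$, which gives a bank of capacity $2K$. The stored vector has at most $K$ particles. Its preimage under (F1) therefore has at most $K$ particles in each factor. So the state is the output of the circuit from (i) on a valid pair of banks, and running that circuit backwards returns this pair with all auxiliary qubits in the state $\ket0$.

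(iii) For each $i\leq K$, apply $U$ to the $i$-th slot, controlled on the counter being at least $i$.
\end{proof}

\end{document}
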